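# Matching Recovery Bounds for Long-Exposure SPAD Images under Any Prior on a Fixed Flux Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-photon avalanche diode (SPAD) array can report free-running timestamps, binary bins or timestamped bins. For images drawn from a prior, Dvir et al. bound the recovery error of these modes by a Bayesian Cramér–Rao bound. We determine how far that bound can be raised, for a long exposure $T$ and stationary flux in a fixed compact interval of positive rates. Pass the clean image through the mode's variance-stabilizing tone curve, and add white Gaussian noise of variance $1/t$. We prove that the least mean square error per pixel from SPAD data lies between the optimal denoising errors at $t=T\pm C\sqrt{TL}$, up to an additive $e^{-L}$. This holds for $\log T\le L\le T/\log^6T$, and $C$ depends on neither the prior nor the number of pixels. Explicit priors show that the margin $\sqrt{TL}$ has optimal order, on both sides and in all three modes, once $L\ge2\log T$. We also give lower bounds with explicit constants that hold at any photon count.

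## 1 Introduction

A SPAD detects individual photons and is blind for a short time after each detection. The information it collects therefore depends on how it is gated and read out. Dvir, Torem, Gupta and Schechner [1] compare three passive modes through their single-pixel Cramér–Rao bounds. For whole images, they evaluate a Bayesian Cramér–Rao lower bound (BCRLB), using the score of a diffusion model at its lowest noise level.

The BCRLB describes the prior by one matrix, and it can lie arbitrarily far below the best achievable error (Sec. 4.3). So it does not tell us how much better an algorithm could be. Nor does it show that the single-pixel comparison of modes survives the use of a prior.

We show that the answer lies at a different noise level of the same diffusion process. After a suitable tone curve, the optimal SPAD recovery error is matched, from above and below, by the optimal Gaussian denoising error near the noise level set by the Fisher information. For long exposures, we find the exact order of the margin that this match requires.

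The difficulty is uniformity. A normal approximation makes a small error in each pixel, but a strong prior pools arbitrarily many pixels and can expose that error. We therefore compare the information in the two kinds of data, exchanging SPAD exposure for Gaussian precision a little at a time. The leading non-Gaussian term in this exchange is a total derivative, which is why the margin is small.

**Scope.** We use the measurement models of [1], with stationary flux and no jitter or crosstalk. Rates lie in a fixed interval bounded away from zero. The matching bounds require a sufficiently long exposure, and we do not evaluate their constants. They concern the optimal estimator, regardless of its computational cost.

## 2 Related Work

**Bounds for single-photon sensing.** Free-running flux estimation is analyzed in [2], [3]. Jorgensen and Johnson [4] prove local asymptotic normality and efficiency for gated detectors with dead time, for a parameter of fixed dimension. The learned BCRLB used in [1] comes from [5], and [6] extends it to latent diffusion models. These works do not give matching bounds for arbitrary image priors.

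**Gaussian surrogates.** Variance stabilization followed by Gaussian denoising is a standard recovery method [7], [8]. Asymptotic equivalence justifies it under smoothness assumptions [9] or limits on dimension [10]. Lou, Bresler and Pananjady [11] convert between noise models entry by entry, with conversion errors that add up over the entries. Teh and Polyanskiy [12] compare distances between scalar Poisson and Gaussian mixtures. To our knowledge, no earlier comparison of Bayes errors has the exact Fisher constant uniformly over priors and image sizes.

**Comparison of channels.** We use the less-noisy order of Körner and Marton [13], in an approximate form as in [14]. Replacing observations by Gaussian ones of equal Fisher information is the idea behind channel universality for low-rank models [15], [16]. Weak side observations also appear in that literature. Here the replacement error must be relative, apart from an exponentially small term. We obtain this from a derivative inequality for Gaussian mixtures, in the spirit of Jiang and Zhang [17].

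## 3 Mathematical Preliminaries

### 3.1 SPAD Measurement Models

An image is a vector $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_P)$ of event rates in $\mathcal I=[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+<\infty$. A *prior* is any probability law on $\mathcal I^P$. Given the image, the pixels receive independent Poisson streams. Each pixel starts live and produces a record $\mathcal D_T$ during the exposure $T$.

**(M1) Free-running timestamps.** Every detection is timestamped and followed by a dead time $\tau_{\rm dead}>0$. We take $\tau_{\rm dead}$ as the time unit.

**(M2) Binary bins.** A bin consists of a sensing window of length $\tau$ and a dead period. We take the bin length as the time unit, so there are $B=\lfloor T\rfloor$ bins. Each reports whether a photon arrived in its window.

**(M3) Timestamped bins.** Each bin of M2 also reports the time of its first arrival.

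We cut each record into independent, identically distributed *cells*. In M2 and M3, a cell is a bin.

In M1, start an auxiliary exponential timer of mean 1 at a live instant. Let $W$ be the time until either a photon arrives or the timer rings, and let $\nu\in\{0,1\}$ indicate a photon. The cell is $(W,\nu)$. It lasts $W+\nu$, including the dead time, and then the next cell starts. Its density is $\lambda^\nu e^{-(1+\lambda)W}$, so

$$\mathbb E[W+\nu]=\frac1{1+\lambda}+\frac{\lambda}{1+\lambda}=1\quad\text{for every }\lambda. \tag{1}$$

The record and the timers determine all cells that end by time $T$. Conversely, cells that cover $[0,T]$ determine the record.

In M3, the cell likelihood is $\lambda^\nu e^{-\lambda W}$, where $\nu$ indicates a detection and $W\le\tau$ is the live time. The Fisher information $i(\lambda)$ of a cell is, in M1, M2 and M3 respectively,

$$\frac1{\lambda(1+\lambda)},\qquad \frac{\tau^2}{e^{\lambda\tau}-1},\qquad \frac{1-e^{-\lambda\tau}}{\lambda^2}. \tag{2}$$

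### 3.2 Denoising Error of a Diffusion Model

Let $g$ and $\varphi$ be real-analytic functions on $\mathcal I$ with positive derivatives. We call $g$ the *tone curve*, and we measure errors in $\varphi(\lambda)$. Put $\theta=g(\lambda)$ and $\Theta=g(\mathcal I)$. The Gaussian measurement of precision $t$ is

$$Y_t=\theta+Z/\sqrt t,\qquad Z\sim\mathcal N(0,1),$$

with independent noise in each pixel. Bold symbols denote whole arrays. Define

$$\operatorname{mmse}(f\mid\mathbf D)=\frac1P\sum_{m=1}^P\mathbb E\operatorname{Var}\big(f(\lambda_m)\mid\mathbf D\big),$$

$$\mathcal E(T)=\operatorname{mmse}(\varphi\mid\boldsymbol{\mathcal D}_T),\qquad \mathcal G(t)=\operatorname{mmse}(\varphi\mid\mathbf Y_t).$$

When $\varphi=g$, the quantity $\mathcal G(t)$ is the least denoising loss that a diffusion model can reach at noise variance $1/t$.

A cell has Fisher information $j(\theta)=i(\lambda)/g'(\lambda)^2$ about $\theta$. Let $j_-$ and $j_+$ be its minimum and maximum on $\Theta$. We call $g$ *matched* if $g'=\sqrt i$, so that $j_-=j_+=1$. Matched curves for M1 and M2 are $2\operatorname{arsinh}\sqrt\lambda$ and $2\arcsin\sqrt{1-e^{-\lambda\tau}}$.

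Positive constants $c,C,T_0$ depend only on the mode, $\tau$, $\mathcal I$, $g$ and $\varphi$. They may change between lines. Logarithms are natural.

### 3.3 Comparison of Measurements

Let $D,D'$ be measurements of one pixel. Write $D\succeq_\delta D'$ if

$$I(U;D)\ge I(U;D')-\delta$$

for every joint law of $(U,\theta)$ with $U$ finite-valued. Here $I$ is mutual information, and measurements are independent of $U$ given $\theta$. Such relations can be chained, and their errors add.

We use two published results. The first is the I-MMSE identity, $\partial_tI(\theta;Y_t)=\frac12\mathbb E\operatorname{Var}(\theta\mid Y_t)$ [18]. Applying it with and without conditioning on $U$ gives

$$\partial_tI(U;Y_t)=\tfrac12\mathbb E\Delta^2,\qquad \Delta=\mathbb E[\theta\mid U,Y_t]-\mathbb E[\theta\mid Y_t]. \tag{3}$$

The second is due to Nacu and Peres [19, Thm. 2 and Prop. 21]. Let $f$ be real-analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$. Then tosses of a coin with unknown bias $p$ in that interval yield an exact $f(p)$-coin. The number of tosses has exponential tails, uniformly in $p$.

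The detection probability of a cell is analytic in $\lambda$, with positive derivative. So is $\mathbb P(Y_1>0)$. Hence either cells or copies of $Y_1$ can produce a random sign whose mean is any prescribed analytic function $\mathcal I\to(-1,1)$, at a cost with exponential tails.

## 4 Denoising Bounds on Recovery

### 4.1 Poisson Process and Low Counts

We begin with an ideal counter, which reports $N\sim\mathrm{Poisson}(\lambda T)$. Denote its least error by $\mathcal E_{\rm Poi}(T)$.

**Proposition 1.** *Let $g(\lambda)=\lambda$. For every $T>0$, every $P$ and every prior,*

$$\mathcal G(T/\lambda_-)\le\mathcal E_{\rm Poi}(T)\le\mathcal G(T/\lambda_+). \tag{4}$$

*Consequently $\mathcal E(T)\ge\mathcal G(T/\lambda_-)$ in M1, and $\mathcal E(T)\ge\mathcal G(B\tau/\lambda_-)$ in M2 and M3 for $B\ge1$. In M2, the tone curve $g=1-e^{-\lambda\tau}$ also gives $\mathcal E(T)\ge\mathcal G\big(B/\min_{\mathcal I}g(1-g)\big)$.*

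*Proof.* Every polynomial $F(\boldsymbol\theta)$ is the mean of a unique polynomial in the counts. It is also the mean of a unique polynomial in $\mathbf Y_t$. Expansion in Charlier or Hermite polynomials gives the second moment of this estimator as the Bhattacharyya series [20]

$$\sum_{\mathbf k}\frac{(\partial^{\mathbf k}F(\boldsymbol\theta))^2}{\mathbf k!}\prod_m v_m^{k_m}. \tag{5}$$

Here $v_m=\lambda_m/T$ for counts, and $v_m=1/t$ for Gaussian data.

The two estimators have the same mean. If all $v_m$ are smaller for one of them, it therefore has the smaller mean square error at every image. Both marginal data laws have exponential moments, so polynomials are dense in their $L^2$ spaces. Taking infima proves (4).

A SPAD record is a function of the photon arrivals during a total time $T$ or $B\tau$. Their count is a sufficient statistic, which gives the next two claims.

In M2, the counts are sufficient and binomial with success probability $\theta_m=1-e^{-\lambda_m\tau}$. The Krawtchouk expansion gives (5), with $k_m\le B$ and with $v_m^{k}$ replaced by

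$$\frac{[\theta_m(1-\theta_m)]^k}{B(B-1)\cdots(B-k+1)}\ge\left[\frac{\theta_m(1-\theta_m)}B\right]^k.$$

The same argument proves the last claim. ∎

These bounds use only extreme noise levels over the flux range. For timestamps, they also ignore the loss caused by saturation. The next result removes both losses at long exposures.

### 4.2 Matching Bounds for the Three Modes

**Theorem 1.** *Fix a mode, $\mathcal I$, $g$ and $\varphi$. There are $C,T_0$ such that, for $T\ge T_0$ and $\log T\le L\le T/\log^6T$, every $P$ and every prior on $\mathcal I^P$ satisfy*

$$\mathcal G\big(j_+T+C\sqrt{TL}\big)-e^{-L}\ \le\ \mathcal E(T)\ \le\ \mathcal G\big(j_-T-C\sqrt{TL}\big)+e^{-L}. \tag{6}$$

For matched $g$, both precisions in (6) are $T(1+o(1))$. For instance, any polynomially small tolerance costs a relative change of $O(\sqrt{\log T/T})$ in precision. The theorem also covers the linear tone curve used in [1], with $j_-<j_+$.

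**Theorem 2.** *Fix a mode, $\mathcal I$ and $\varphi$, and let $g$ be matched. There are $c,T_0$ such that the following holds for $T\ge T_0$ and $2\log T\le L\le T/\log^6T$. There are two single-pixel priors, each with two atoms, for which respectively*

$$\mathcal E(T)<\mathcal G\big(T+c\sqrt{TL}\big)-e^{-L},\qquad \mathcal E(T)>\mathcal G\big(T-c\sqrt{TL}\big)+e^{-L}.$$

Products of these priors give examples for every $P$. So, in this range, only the constant in the margin can be improved. Theorem 1 is proved in Sec. 5, and Theorem 2 in Sec. S3.

### 4.3 Relation to the Bayesian Cramér–Rao Bound

Let $\varphi(\lambda)=\lambda$ and let $g$ be matched. Suppose the prior has a smooth density that vanishes on the boundary, with finite information matrix $\mathbf I_{\rm P}$. The bound of [1], averaged over pixels, is

$$\mathrm{BCRLB}=P^{-1}\operatorname{tr}(\mathbf I_{\rm D}+\mathbf I_{\rm P})^{-1},$$

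where $\mathbf I_{\rm D}$ is the expected Fisher information matrix of the data.

Put $\bar{\mathbf I}=\operatorname{diag}(\mathbb E\,i(\lambda_m))$. Then $\mathbf I_{\rm D}\succeq(T-1)\bar{\mathbf I}$. This is immediate for bins. In M1, the information is $\mathbb EN/\lambda^2$ for a count $N$ [1], and $\mathbb EN=\lambda\,\mathbb E[\text{live time}]\ge\lambda(T-\mathbb EN)$.

The van Trees inequality [21] for Gaussian data gives, for $t\ge T$,

$$\mathcal G(t)\ge P^{-1}\operatorname{tr}(t\bar{\mathbf I}+\mathbf I_{\rm P})^{-1}\ge\frac{T-1}{t}\,\mathrm{BCRLB}.$$

Hence the lower bound in (6) is at least $(1-o(1))\,\mathrm{BCRLB}-e^{-L}$.

It can be larger by any factor. Let $\ell=\lambda_+-\lambda_-$, and take independent pixels with density $(2/\ell)\sin^2(\pi K(\lambda-\lambda_-)/\ell)$, for an integer $K$. Then $\mathrm{BCRLB}\le(\ell/2\pi K)^2$, which tends to zero as $K\to\infty$.

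Meanwhile these priors converge weakly to the uniform prior, and $\mathcal G(t)$ converges to its value there, by dominated convergence. That value is at least $c/t$. Indeed, the uniform density dominates half of the density with $K=1$, to which van Trees applies. With $L=2\log T$ and large $K$, the lower bound in (6) thus stays above $c/T$.

### 4.4 Comparison of Modes

Take two modes $a$ and $b$, and express their information rates in a common time unit. Let $\varrho=\max_{\mathcal I}i_b/i_a$. Apply Theorem 1 to both, with $g$ matched to $b$. For every fixed $K$, there is a $C_K$ such that

$$\mathcal E_a\big(\varrho T+C_K\sqrt{T\log T}\big)\le\mathcal E_b(T)+T^{-K}$$

for all large $T$, all image sizes and all priors. Up to these margins, no prior makes timestamps worth more exposure, relative to binary bins, than the largest single-pixel information ratio on $\mathcal I$.

## 5 Derivation of the Matching Bounds

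In this section $L\ge3$ and $w=\sqrt{TL}+L\log^3T$. We assume that $T$ is large and $w/T$ is small.

### 5.1 The Value of One Cell

Once a Gaussian measurement is present, one more cell is worth between about $j_-$ and $j_+$ units of precision.

**Lemma 1.** *Let $t\ge t_0=C_0L\log^2L$, with $C_0$ a large constant. For every pair $(U,\theta)$ and a cell $X$,*

$$j_-(1-\eta)\,\partial_tI(U;Y_t)-Ce^{-cL}\le I(U;X\mid Y_t)\le j_+(1+\eta)\,\partial_tI(U;Y_t)+Ce^{-cL},$$

*where $\eta=\eta(t)=C\big(\sqrt{L/t}+L\log^2L/t\big)\le\frac12$.*

The proof is in Sec. S1.

### 5.2 Exchanging the Whole Exposure

Let $X^{[s]}$ consist of a $\mathrm{Poisson}(s)$ number of cells, and put $F(s,t)=I(U;X^{[s]},Y_t)$. This function is continuously differentiable, and $\partial_sF=I(U;X\mid X^{[s]},Y_t)$. Applying Lemma 1 conditionally on $X^{[s]}$ gives

$$j_-(1-\eta)\partial_tF-Ce^{-cL}\le\partial_sF\le j_+(1+\eta)\partial_tF+Ce^{-cL}.$$

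Fix $t_1$ of order $T$, and consider the paths

$$s_+(t)=\frac1{j_-}\int_t^{t_1}(1+2\eta),\qquad s_-(t)=\frac1{j_+}\int_t^{t_1}(1-2\eta),\qquad t_0\le t\le t_1.$$

We have $\partial_tF\ge0$ and $(1-2\eta)(1+\eta)\le1\le(1+2\eta)(1-\eta)$. Therefore

$$\frac{d}{dt}F(s_+(t),t)\le Ce^{-cL},\qquad \frac{d}{dt}F(s_-(t),t)\ge-Ce^{-cL}.$$

Also $t_0+\int_{t_0}^{t_1}\eta\le Cw$. Integrating, with $\delta=CTe^{-cL}$, we obtain

$$\big(X^{[t_1/j_-+Cw]},Y_{t_0}\big)\succeq_\delta Y_{t_1}\succeq_\delta X^{[t_1/j_+-Cw]}. \tag{7}$$

The left side contains the coarse Gaussian measurement $Y_{t_0}$, which we produce from cells.

Choose a constant $b>0$ with $|b\theta|\le\frac12$ on $\Theta$, and generate signs of mean $b\theta$ as in Sec. 3.3. Propose $y$ with density proportional to $e^{|y|-y^2/2}$. Draw a $\mathrm{Poisson}(2|y|)$ number of signs, and accept if all equal the sign of $y$. This is a Poisson acceptance test of the kind used in [22]. It succeeds with probability $e^{b\theta y-|y|}$, so the accepted value is exactly $\mathcal N(b\theta,1)$.

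The overall acceptance probability is bounded below, so the number of cells used has exponential tails, uniformly in $\theta$. From $\lceil t_0/b^2\rceil$ accepted values we can form $Y_{t_0}$. By Chernoff's bound, this takes at most $Ct_0$ cells, except with probability $e^{-L}$.

By (1) and Bernstein's inequality, $n\le3T$ cells last $n\pm Cw$, except with probability $2e^{-L}$. A Poisson count concentrates in the same way. Thus, up to total variation $Ce^{-L}$:

- $\mathcal D_{T-w-1}$ can simulate $(X^{[T-Cw]},Y_{t_0})$;
- $X^{[T+Cw]}$ can simulate $\mathcal D_T$.

Sec. S2 shows that these simulations imply the corresponding relations $\succeq_\delta$. Chaining them with (7) gives

$$\mathcal D_{T-w-1}\succeq_\delta Y_{j_-T-Cw},\qquad Y_{j_+T+Cw}\succeq_\delta\mathcal D_T,\qquad\delta=CTe^{-cL}. \tag{8}$$

### 5.3 From One Pixel to an Image

The next step is what removes the dependence on $P$.

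**Lemma 2.** *Suppose $D\succeq_\delta D'$, with $\delta>0$. Let $\xi_m$ be random signs with means $f(\lambda_m)$. Given the image, assume they are independent of each other and of the data. Then, for every $P$ and every prior,*

$$\operatorname{mmse}(f\mid\mathbf D,\boldsymbol\xi)\le\operatorname{mmse}(f\mid\mathbf D')+3\sqrt\delta.$$

*Proof.* We may assume $\delta\le1$. Put $a=\delta^{1/4}$ and $f_m=f(\lambda_m)$. Flip the $\xi_m$ independently to obtain signs $U_m$ with means $af_m$.

Replace $D'$ by $D$ one pixel at a time. At each step, apply the relation $\succeq_\delta$ conditionally on the other pixels' data. This gives the entropy bound

$$H(\mathbf U\mid\mathbf D)\le H(\mathbf U\mid\mathbf D')+P\delta.$$

A sign with mean $x$ has entropy $\log2-\phi(x)$, where

$$\frac{x^2}2\le\phi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le\frac{x^2}2+\frac{x^4}5.$$

By subadditivity of entropy,

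$$P\log2-H(\mathbf U\mid\mathbf D')\ge\frac{a^2}2\sum_m\mathbb E\big(\mathbb E[f_m\mid\mathbf D']\big)^2.$$

By the chain rule and Jensen's inequality,

$$P\log2-H(\mathbf U\mid\mathbf D)=\sum_m\mathbb E\,\phi\big(a\,\mathbb E[f_m\mid\mathbf D,U_{<m}]\big)\le\frac{a^2}2\sum_m\mathbb E\big(\mathbb E[f_m\mid\mathbf D,\boldsymbol\xi]\big)^2+\frac{Pa^4}5.$$

Combine the three entropy bounds and divide by $Pa^2/2$. The excess error is at most $2a^2/5+2\delta/a^2<3\sqrt\delta$. ∎

### 5.4 Proof of Theorem 1

Given the rate, $\mathcal D_T$ contains independent copies of $\mathcal D_w$ and $\mathcal D_{T-w-1}$. In M1, the second copy starts at the first live instant at or after time $w$. Likewise, by sufficiency, $Y_{t+w}$ can be randomized into $Y_t$ and $\lfloor w\rfloor$ copies of $Y_1$, all independent.

Choose a constant $b'>0$ with $|b'\varphi|\le\frac12$. Use the small part of either measurement to generate a sign of mean $b'\varphi(\lambda)$, and output $+1$ if that part runs out. The actual mean $f$ satisfies $\|f-b'\varphi\|_\infty\le Ce^{-cL}$. So replacing $f$ by $b'\varphi$ changes any mmse by at most $Ce^{-cL}$.

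Lemma 2 and (8) now yield

$$\mathcal G(j_+T+Cw)-C\sqrt T e^{-cL}\le\mathcal E(T)\le\mathcal G(j_-T-Cw)+C\sqrt T e^{-cL}.$$

Apply this with $KL$ in place of $L$, where $K$ is a large constant. Since $L\ge\log T$, the additive terms are at most $e^{-L}$. Since $L\le T/\log^6T$, the corresponding $w$ is $O(\sqrt{TL})=o(T)$. The function $\mathcal G$ is nonincreasing, so (6) follows. ∎

## 6 Discussion

At long exposures on a fixed flux range, the recovery limit has two separate ingredients. The sensor determines a tone curve through its Fisher information. The prior enters through the Gaussian denoising error in that tone curve. Theorem 2 shows that any description with a smaller order of margin must use more of the sensor's statistics, since the skewness of its score already matters at order $\sqrt{TL}$.

Evaluating $\mathcal G$ requires no inversion of a $P\times P$ matrix, which is what limited the BCRLB example in [1] to $32\times32$ pixels. However, a trained denoiser only estimates $\mathcal G$ from above. Its test loss approximates our lower bound to the extent that the network is optimal.

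At a few photons per pixel, as in several experiments of [1], we prove only Proposition 1. Matching bounds in that regime remain open, as do bounds that are uniform as $\lambda_-\to0$.

## References

[1] L. Dvir, N. Torem, M. Gupta, Y. Y. Schechner, "Fundamental recovery bounds for SPAD signals under stationary flux," arXiv:2601.07599, 2026.

[2] A. Ingle, A. Velten, M. Gupta, "High flux passive imaging with single-photon sensors," *CVPR*, 2019.

[3] A. Ingle et al., "Passive inter-photon imaging," *CVPR*, 2021.

[4] F. J. N. Jorgensen, S. G. Johnson, "Fundamental bounds and efficient estimation for dead-time-constrained event detection, with application to single-photon lidar," arXiv:2605.23210, 2026.

[5] E. Scope Crafts, X. Zhang, B. Zhao, "Bayesian Cramér–Rao bound estimation with score-based models," *IEEE Trans. Inf. Theory*, 2025.

[6] E. Scope Crafts, T. Wynn, S. Park, M. Anastasio, U. Villa, "Latent score-based Bayesian Cramér–Rao bound estimation for high-dimensional imaging systems," arXiv:2610.03956, 2026.

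[7] F. J. Anscombe, "The transformation of Poisson, binomial and negative-binomial data," *Biometrika*, 1948.

[8] S. H. Chan, O. A. Elgendy, X. Wang, "Images from bits: Non-iterative image reconstruction for quanta image sensors," *Sensors*, 2016.

[9] I. Grama, M. Nussbaum, "Asymptotic equivalence for nonparametric generalized linear models," *Probab. Theory Relat. Fields*, 1998.

[10] A. V. Carter, "Deficiency distance between multinomial and multivariate normal experiments," *Ann. Statist.*, 2002.

[11] M. Lou, G. Bresler, A. Pananjady, "Computationally efficient reductions between some statistical models," arXiv:2402.07717; "Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs," arXiv:2510.07250.

[12] A. Teh, Y. Polyanskiy, "Comparing Poisson and Gaussian channels," *ISIT*, 2023.

[13] J. Körner, K. Marton, "Comparison of two noisy channels," *Topics in Information Theory*, 1977.

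[14] C. Hirche, C. Rouzé, D. Stilck França, "On contraction coefficients, partial orders and approximation of capacities for quantum channels," *Quantum*, 2022.

[15] F. Krzakala, J. Xu, L. Zdeborová, "Mutual information in rank-one matrix estimation," *ITW*, 2016.

[16] Y. Deshpande, E. Abbe, A. Montanari, "Asymptotic mutual information for the balanced binary stochastic block model," *Inf. Inference*, 2017.

[17] W. Jiang, C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, 2009.

[18] D. Guo, S. Shamai, S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[19] Ş. Nacu, Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

[20] B. J. N. Blight, P. V. Rao, "The convergence of Bhattacharyya bounds," *Biometrika*, 1974.

[21] R. D. Gill, B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

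[22] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, "Retrospective exact simulation of diffusion sample paths with applications," *Bernoulli*, 2006.

[23] G. Englund, "A remainder term estimate for the asymptotic normality of the number of renewals," *J. Appl. Probab.*, 1980.

# Supplementary Material

## S1 Proof of Lemma 1

Let $p_\theta$ be the density of a cell. The likelihoods in Sec. 3.1 give a constant $\rho>0$ and an envelope $A=C(1+W)$, with $W=0$ in M2, such that

$$\left|\log\frac{p_{\theta+h}}{p_\theta}\right|\le A|h|,\qquad \mathbb E_\theta e^{4\rho A}\le C\qquad(\theta\in\Theta). \tag{S1}$$

The first bound holds for real $\theta+h\in\Theta$. It also holds for complex $|h|\le\rho$, where the logarithm is analytic in $h$.

Put $\sigma=t^{-1/2}$, $r=\sigma\sqrt L$ and $\beta=r\log L$. Taking $C_0$ large makes $r\le\beta$ as small as needed. Write $Y=Y_t$.

Let $\mu_0$ be the posterior of $\theta$ given $Y=y$, and let $\mu_1$ be its posterior given $(U,Y)=(u,y)$. Let $\theta_0$ be the mean of $\mu_0$, and define

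$$h=\theta-\theta_0,\qquad \delta_k=\int h^k\,d(\mu_1-\mu_0),\qquad q_l=\int p_\theta\,d\mu_l\quad(l=0,1).$$

Then $\delta_1=\Delta_u(y)$ is the quantity in (3), and $I(U;X\mid Y)=\mathbb E\,\mathrm{KL}(q_1\|q_0)$.

### S1.1 Concentration of the Posteriors

Call $(u,y)$ *good* if $\int e^{(\theta-y)^2/(4\sigma^2)}d\mu_l\le e^L$ for $l=0,1$. Since $\mathbb Ee^{Z^2/4}=\sqrt2$, the pair is good except with probability $3e^{-L}$.

Fix a good pair. The inequality $\sqrt L|z|\le L+z^2/4$ gives $\int e^{(L/r)|\theta-y|}d\mu_l\le e^{2L}$. Jensen's inequality then yields

$$\int|\theta-y|\,d\mu_l\le2r,\qquad \int e^{a|h|}d\mu_l\le e^{4ra}\quad(0\le a\le L/r). \tag{S2}$$

Let $f_u$ be the density of $Y$ given $U=u$. For real $|\zeta|\le L/r$, we have $\sigma^2|\zeta|\le r$, and so

$$\frac{f_u(y+\sigma^2\zeta)}{f_u(y)}=e^{-\sigma^2\zeta^2/2}\int e^{\zeta(\theta-y)}d\mu_1\ge e^{-3r|\zeta|}. \tag{S3}$$

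### S1.2 Control of Higher Moments

We now bound all the $\delta_k$ in terms of $\Delta$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, and put

$$S=\frac{\mathcal M(\Delta_u\sqrt{f_u})(y)}{\sqrt{f_u(y)}}+e^{-L}.$$

Since $\mathcal M$ is bounded on $L^2(\mathbb R)$,

$$\mathbb ES^2\le C\,\mathbb E\Delta^2+2e^{-2L}. \tag{S4}$$

We claim that, at a good pair,

$$|\delta_k|\le C^k\beta^{k-1}S\qquad(1\le k\le L). \tag{S5}$$

Let $M_l(\zeta)=\int e^{\zeta h}d\mu_l$, and consider the entire function

$$G(\zeta)=\frac{M_1(\zeta)-M_0(\zeta)}{\zeta S}=\frac1S\sum_{k\ge1}\frac{\delta_k}{k!}\zeta^{k-1}.$$

Tilting a posterior by $e^{\zeta\theta}$ moves the observation from $y$ to $y+\sigma^2\zeta$. Therefore, for real $\zeta$,

$$\log M_1(\zeta)-\log M_0(\zeta)=\int_0^\zeta\Delta_u(y+\sigma^2x)\,dx.$$

Also $|M_1-M_0|\le\max(M_0,M_1)\,|\log M_1-\log M_0|$. With (S2) and (S3), this gives $|G(\zeta)|\le e^{6r|\zeta|}$ for real $|\zeta|\le L/r$. The same bound holds on the circle $|\zeta|=L/r$, by (S2) and $S\ge e^{-L}$.

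Write $z=r\zeta=|z|e^{\mathrm i\vartheta}$. On the upper half of the disc $|z|\le L$, the function

$$\Psi(z)=\operatorname{Im}\big(z\log(\mathrm ieL/z)\big)=|z|\left[\sin\vartheta\,\log\frac{eL}{|z|}+\Big(\frac\pi2-\vartheta\Big)\cos\vartheta\right]$$

is harmonic and extends continuously to the boundary. It equals $\pi|z|/2$ on the diameter. It is at least $|z|$ on the arc, because $\cos x+x\sin x\ge1$ for $|x|\le\pi/2$.

The maximum principle gives $\log|G|\le6\Psi$. By conjugation symmetry,

$$|G(\zeta)|\le Ce^{C\beta|\zeta|}\qquad(|\zeta|\le L/r).$$

Cauchy's estimate at radius $k/\beta$, together with $k!\le k^{k-1}$, proves (S5).

### S1.3 Expansion of the Divergence

We remain at a good pair. Write

$$\mathrm{KL}(q_1\|q_0)=\int\big[q_1\log(q_1/q_0)-q_1+q_0\big].$$

The integrand is nonnegative, and $|\log(q_1/q_0)|\le CA$. By (S1), the region $A>L$ contributes $O(e^{-cL})$.

On the region $A\le L$, put $R_l=q_l/p_{\theta_0}$. By (S1) and (S2), $e^{-4rA}\le R_l\le e^{4rA}$. Taylor's theorem shows that the integrand equals

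$$\tfrac12p_{\theta_0}(R_1-R_0)^2\big(1+O(re^{\rho A})\big). \tag{S6}$$

Expand $p_{\theta_0+h}/p_{\theta_0}=1+\sum_{k\ge1}v_kh^k$. Cauchy's estimate gives $|v_k|\le\rho^{-k}e^{\rho A}$. Truncate the expansion at degree $\lfloor L\rfloor$.

For $|h|\le\rho/2$, the truncation error is $O(e^{\rho A}2^{-L})$. For larger $|h|$, with $\theta\in\Theta$, it is at most $e^{CL}$. By (S2), such $h$ have posterior mass at most $e^{4L-\rho L/(2r)}$, so they contribute $O(e^{-L})$ when $r$ is small. Using (S5) for $k\ge3$, we find

$$R_1-R_0=\Delta v_1+\delta_2v_2+O\big(e^{\rho A}(\beta^2S+e^{-cL})\big).$$

Here $|\delta_2|\le C\beta S$. Since $\Theta$ is bounded, we also have $|\Delta v_1+\delta_2v_2|\le Ce^{\rho A}\min(S,1)$.

The coefficient $v_1$ is the likelihood score, so $\mathbb E_{\theta_0}v_1^2=j(\theta_0)$. Put $\kappa(\theta_0)=\mathbb E_{\theta_0}[v_1v_2]$, which is a smooth function on $\Theta$. Integrating (S6) gives

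$$\mathrm{KL}(q_1\|q_0)=\tfrac12j(\theta_0)\Delta^2+\kappa(\theta_0)\Delta\delta_2+O\big((r+\beta^2)S^2+e^{-cL}\big).$$

At every pair, good or not, the divergence, $\Delta$ and $\delta_2$ are bounded by constants. Averaging and using (S4), we obtain

$$I(U;X\mid Y)=\tfrac12\mathbb E[j(\theta_0)\Delta^2]+\mathbb E[\kappa(\theta_0)\Delta\delta_2]+O\big((r+\beta^2)\mathbb E\Delta^2+e^{-cL}\big). \tag{S7}$$

### S1.4 The Cross Term

The derivative of a posterior mean with respect to $y$ is its variance divided by $\sigma^2$. Hence $\delta_2=\sigma^2\Delta_u'+\Delta_u^2$, and

$$\Delta\delta_2=\tfrac12\sigma^2(\Delta_u^2)'+\Delta_u^3.$$

Integrate by parts against $f_u$, using Tweedie's formula $\sigma^2f_u'/f_u=\mathbb E[\theta\mid u,y]-y$. The boundary terms vanish, since $\kappa$ and $\Delta$ are bounded. Thus

$$\mathbb E[\kappa\Delta\delta_2]=\mathbb E\Big[\Delta^2\Big(\kappa\Delta-\tfrac12\kappa'\operatorname{Var}(\theta\mid Y)-\tfrac12\kappa\,\big(\mathbb E[\theta\mid U,Y]-Y\big)\Big)\Big],$$

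where $\kappa$ and $\kappa'$ are evaluated at $\theta_0$.

At good pairs, the factor multiplying $\Delta^2$ is $O(r)$, by (S2). The remaining pairs contribute $O(e^{-L/2})$, by Cauchy–Schwarz. So the cross term is absorbed into the error term of (S7). Now (3) and $j_-\le j\le j_+$ prove the lemma. ∎

## S2 Simulation Errors

Let $D'$ have laws $Q_\theta$. Assume that $\int(dQ_\theta/dR)\,dQ_\theta\le e^K$ for some probability law $R$ and all $\theta$. Suppose a randomized function $\tilde D$ of $D$ is at total variation distance $\epsilon_\theta\le\epsilon\le1/e$ from $Q_\theta$. We show that

$$D\succeq_{\delta}D',\qquad\delta=\epsilon\big(K+1+3\log(1/\epsilon)\big). \tag{S8}$$

Couple $D'$ and $\tilde D$ maximally given $\theta$, and let $E$ indicate that they differ. Given $\theta$ and $E=1$, take them to be independent. Then $D'$ has a law $Q_\theta^+\le Q_\theta/\epsilon_\theta$. By Jensen's inequality,

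$$\mathrm{KL}(Q_\theta^+\|R)\le\log\int\frac{dQ_\theta^+}{dR}\,dQ_\theta^+\le K+2\log(1/\epsilon_\theta).$$

Consequently,

$$I(U;D')-I(U;\tilde D)\le I(\theta;D',E\mid\tilde D)\le H(E)+\mathbb E\big[\epsilon_\theta\,\mathrm{KL}(Q_\theta^+\|R)\big].$$

We have $H(E)\le\epsilon+\epsilon\log(1/\epsilon)$, and $x\log(1/x)$ increases on $[0,1/e]$. Since $I(U;\tilde D)\le I(U;D)$, this proves (S8).

For the two simulated measurements in Sec. 5.2, let $R$ be the law at rate $\lambda_-$. The likelihood ratio of a record, or of a list of cells, is at most $(\lambda_+/\lambda_-)^N$, where $N$ counts detections. This count is bounded by $T+1$ or by a Poisson variable of mean $O(T)$. The Gaussian part adds $O(t_0)$ to $K$. Hence $K\le CT$, and $\epsilon=Ce^{-L}$ gives $\delta\le CTe^{-L}$.

## S3 Proof of Theorem 2

Put $n=T$ in M1, and $n=B$ otherwise. Let $V=L/4$, and choose $d$ of either sign with $nd^2=V$. As $T\to\infty$, we have $V\to\infty$ and $d\to0$, uniformly over the allowed $L$.

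The two atoms are $\theta_0=\theta_*-d/2$ and $\theta_1=\theta_*+d/2$, where $\theta_*$ is an interior point chosen below. Let $\lambda_0,\lambda_1$ be their rates and $\mathbb P_0,\mathbb P_1$ the laws of the record. Put $\Lambda=\log(d\mathbb P_1/d\mathbb P_0)$.

### S3.1 Tilted Laws

In each mode there is a function $\psi$ on $[0,1]$, with $\psi(0)=\psi(1)=0$, and there are probability laws $\mathbb P_\alpha$ such that

$$e^{\alpha\Lambda}d\mathbb P_0=e^{n\psi(\alpha)+O(d^2)}d\mathbb P_\alpha. \tag{S9}$$

Moreover, under $\mathbb P_\alpha$, the distribution function of $\Lambda$ is uniformly within $C/\sqrt n$ of that of $\mathcal N(n\psi'(\alpha),n\psi''(\alpha))$.

In M2 and M3, take $\psi(\alpha)=\log\int p_{\theta_0}^{1-\alpha}p_{\theta_1}^\alpha$. The tilted cells are independent, and the Berry–Esseen theorem applies.

In M1, a record with $N$ detections has log-likelihood

$$N\omega(\lambda)-\lambda(T+x),\qquad \omega(\lambda)=\log\lambda+\lambda,$$

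where $x\in[0,1]$ is the dead time remaining at the end of the exposure. Define $\lambda_\alpha$ by $\omega(\lambda_\alpha)=(1-\alpha)\omega(\lambda_0)+\alpha\omega(\lambda_1)$. Then (S9) holds with $\mathbb P_\alpha$ the law at rate $\lambda_\alpha$, and with $\psi(\alpha)=\lambda_\alpha-(1-\alpha)\lambda_0-\alpha\lambda_1$.

By the Berry–Esseen bound for renewal counts [23], the distribution function of $N$ is within $C/\sqrt T$ of a normal one, with mean and variance

$$\frac{T\lambda}{1+\lambda}=T\frac{d\lambda}{d\omega},\qquad \frac{T\lambda}{(1+\lambda)^3}=T\frac{d^2\lambda}{d\omega^2}.$$

The term $x$ shifts $\Lambda$ by $O(|d|)$, which is $O(T^{-1/2})$ standard deviations. This gives the stated normal approximation.

Since $g$ is matched, $\psi''(\alpha)=d^2+O(|d|^3)$ in every mode. Exchanging the atoms shows that $\psi''(1/2)$ is even in $d$, so it equals $d^2+O(d^4)$. Also $\psi'''(\alpha)=\gamma d^3+O(d^4)$, for a coefficient $\gamma$ that depends on $\theta_*$. Integrating gives

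$$\psi(\alpha)=-\alpha(1-\alpha)\left[\frac{d^2}2+\frac{(2\alpha-1)\gamma d^3}{12}\right]+O(d^4), \tag{S10}$$

and $\psi'(\alpha)=(\alpha-\frac12)d^2+O(|d|^3)$.

In M2 and M3, $\gamma$ is the skewness of the cell's score. It is positive at small rates, where the rare detections dominate. In M1, it has the sign of $d^3\lambda/d\omega^3=\lambda(1-2\lambda)/(1+\lambda)^5$. In each mode, $\gamma$ is thus a nonzero analytic function of $\lambda>0$. Fix an interior $\theta_*$ with $\gamma\ne0$.

### S3.2 Comparison of the Errors

Set $\alpha=3/4$ and $b=n\psi'(\alpha)=V/4+O(V|d|)$. Give $\theta_1$ prior odds $e^{-b}$ against $\theta_0$. For any measurement with log-likelihood ratio $\Lambda$, the least mean square error is

$$\Gamma\,\mathbb E_0\big[e^{\alpha\Lambda}\chi(\Lambda-b)\big],\qquad \chi(x)=\frac{e^{x/4}}{1+e^x},\qquad \Gamma=\frac{(\varphi(\lambda_1)-\varphi(\lambda_0))^2e^{-\alpha b}}{1+e^{-b}}.$$

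Define

$$J(\mu,v)=\mathbb E\,\chi(\mathcal N(\mu,v))=\frac{e^{-\mu^2/(2v)}}{\sqrt{2\pi v}}\int\chi(x)e^{\mu x/v-x^2/(2v)}dx.$$

The function $\chi$ has exponential tails. Hence the logarithm of the last integral is Lipschitz in $(\mu/v,1/v)$ on $[-\frac18,\frac18]\times[0,1]$. In particular, $J(0,v)$ has order $v^{-1/2}$ for $v\ge1$.

Since $\chi$ has bounded variation, the normal approximation changes $\mathbb E_\alpha\chi(\Lambda-b)$ by $O(n^{-1/2})$. This is a relative error of $O(|d|)$. Therefore

$$\mathcal E(T)=\Gamma e^{n\psi(\alpha)+O(|d|)}J\big(0,n\psi''(\alpha)\big).$$

For Gaussian data with $t=n(1+\epsilon)$, we have exactly

$$\mathcal G(t)=\Gamma e^{-3td^2/32}J\big(td^2/4-b,\ td^2\big).$$

Suppose $|\epsilon|\le|d|$. Both variances are $V(1+O(|d|))$, and the mean in the second expression is $O(V|d|)$. Using (S10),

$$\log\frac{\mathcal E(T)}{\mathcal G(t)}=\frac{3V}{32}\Big(\epsilon-\frac{\gamma d}{12}\Big)+O(|d|+Vd^2). \tag{S11}$$

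The remainder is $o(V|d|)$.

Choose $c$ so small that $|t-T|\le c\sqrt{TL}$ implies $|\epsilon|\le\min(1,|\gamma|/24)\,|d|$ for large $T$. Then (S11) has the sign of $-\gamma d$, and its magnitude is at least $|d|$.

The formula for $\mathcal E(T)$ also gives $\mathcal E(T)\ge d^2e^{-V}$ for large $T$. Since $V=L/4$ and $L\ge2\log T$,

$$|\mathcal E(T)-\mathcal G(t)|\ge\tfrac12|d|^3e^{-V}>T^{-3/2}e^{-L/4}\ge e^{-L}.$$

Taking $\gamma d>0$ and $t=T+c\sqrt{TL}$ gives the first inequality of Theorem 2. Taking $\gamma d<0$ and $t=T-c\sqrt{TL}$ gives the second. ∎
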